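# RELATED TASKS CAN BE CERTIFIED BEYOND THE SPAN OF MEMORY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Perfect memory says nothing about an unseen task unless tasks are related. The standard relation is a linear head on a frozen representation whose dimension $d$ exceeds the number $n$ of stored interactions. Part of a new task then lies outside the span of memory, a linear analogue of missing mass. Must an honest learner that does not know the request law pay for all of it? We show that it need not, and we find the price for Gaussian requests of condition number $\kappa$. When $n=d^\gamma$, the shortest interval with *distribution-free* taskwise coverage shrinks in infinitely many steps, at $n=d^{1/2},d^{3/4},d^{5/6},\dots$. A Chebyshev polynomial gives its exact limiting length on each step. A learner that may trust the Gaussian model descends the same staircase twice as fast. When $d/n\to\phi>1$, that learner's optimal length is $n^{-\omega/2+o(1)}$. Here $\omega<1$ is the probability that planar Brownian motion started at $0$ reaches the circle $|z-1|=\sqrt\phi$ before the segment $[1/\kappa,1]$. This is also the minimax rate for one coefficient of a dense linear regression with unknown covariance, so root-$n$ inference is impossible for every $\phi>1$ and $\kappa>1$.

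## 1 INTRODUCTION

A lifelong predictor should be reliable on each task it is asked about, including tasks it has never met. Anonymous (2026) formalized this requirement as *taskwise honesty* and computed its cost for a learner that stores every interaction. For unrelated tasks the cost is governed by missing mass. If the request law is also unknown, their Theorem 10 shows that the learner can do no better than to protect every response compatible with its records.

Deployed systems depend on tasks being related. That paper treats known groups and Hölder smoothness, but neither describes a high-dimensional learned representation. We study the basic model that does: responses are linear in a frozen embedding, with more dimensions than stored interactions. The records then leave the weights undetermined outside the span of past requests. *Does ignorance of the request law again force the learner to protect everything its records leave open?*

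It does not. Taskwise coverage averages over the history, and a random history carries information about directions that it does not span. This information can be certified with no assumption on the request law.

**Contributions.**

1. **Two exact staircases.** For $n=d^\gamma$ we determine the limiting optimal length, with its constant, both for distribution-free honesty and for honesty within the Gaussian model (Section 3.1).
2. **The exponent in proportional dimension.** For $d/n\to\phi>1$ we identify the minimax exponent within the model as a harmonic measure (Section 3.2).
3. **An audited certificate.** We give a simple procedure that is valid under every request law and attains the distribution-free staircase (Section 4).

Section 5 discusses scope and Section 6 reviews earlier work. Appendix A lists the standard tools used. Appendices B and C prove the lower and upper bounds.

## 2 PROBLEM FORMULATION: TASKWISE HONESTY ON A FROZEN REPRESENTATION

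**Tasks and histories.** A task is a vector $x\in\mathbb R^d$. Its response is $\langle w,x\rangle$, where $w$ is unknown and $\|w\|\le1$. The history $H_n$ consists of
$$X_1,\dots,X_n\overset{\rm iid}{\sim}\pi,\qquad Y_i=\langle w,X_i\rangle+\sigma\xi_i,$$
with independent standard Gaussian $\xi_i$ and a fixed $\sigma\in[0,1]$. The case $\sigma=0$ is perfect memory of exact responses. We call $(\pi,w)$ a *world*.

**Definition 1 (Taskwise honesty).** Fix $0<\alpha<1$. A randomized set predictor $C$ is *honest over a family $\mathcal P$* of request laws if
$$\mathbb P_{\pi,w}\{\langle w,x\rangle\in C(H_n,x)\}\ge1-\alpha\qquad\text{for all }\pi\in\mathcal P,\ \|w\|\le1,\ x\in\mathbb R^d.$$

**Prediction cost.** Fix $\kappa>1$, and let
$$\mathcal I=[1/\kappa,1],\qquad \mathcal G_\kappa=\{N(0,\Sigma):\operatorname{spec}\Sigma\subseteq\mathcal I\}.$$
Lengths scale with $\|x\|$, so we fix a unit task $x$ and write $\theta=\langle w,x\rangle\in[-1,1]$. The cost of $C$ is
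$$\sup_{\pi\in\mathcal G_\kappa,\ \|w\|\le1}\mathbb E_{\pi,w}\operatorname{Leb}(C(H_n,x)).$$
Let $W^{\rm free}$ be the infimum of this cost among predictors honest over *all* laws on $\mathbb R^d$. Let $W^{\rm model}$ be the infimum among predictors honest over $\mathcal G_\kappa$. Let $\mathcal R$ be the minimax root mean squared error for $\theta$ over $\mathcal G_\kappa$. By rotation invariance, none depends on $x$. If $x$ is a coordinate vector, $\theta$ is one regression coefficient.

**Two baselines.** If $\pi=N(0,\Sigma)$ is known, the estimate $n^{-1}\sum_i x^\top\Sigma^{-1}X_iY_i$ gives length $O(n^{-1/2})$ in every dimension.

Suppose instead that coverage must hold conditionally on the stored requests. Let $x_\perp$ be the part of $x$ orthogonal to them. Weights parallel to $x_\perp$ give the same data as $w=0$, so the expected length is at least $2(1-\alpha)\|x_\perp\|$. When $n=o(d)$ this tends to $2(1-\alpha)$, the cost of having no data.

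## 3 FUNDAMENTAL LIMITS UNDER AN UNKNOWN REQUEST LAW

### 3.1 Sublinear histories: two staircases

Let $T_k$ be the Chebyshev polynomial of degree $k$, and define
$$E_k=\frac1{T_k\!\left(\frac{\kappa+1}{\kappa-1}\right)},\qquad p_k(t)=E_k\,T_k\!\left(\frac{\kappa+1-2\kappa t}{\kappa-1}\right).$$
Then $p_k(0)=1$, and $|p_k|\le E_k$ on $\mathcal I$.

**Theorem 2 (Exact staircases).** *Let $d\to\infty$ and $n=d^{\gamma+o(1)}$, where*
$$1-\frac1k<\gamma<1-\frac1{k+1}$$
*for an integer $k\ge1$. Then*
$$W^{\rm free}\to2(1-\alpha)E_{\lfloor k/2\rfloor},\qquad W^{\rm model}\to2(1-\alpha)E_k,\qquad \mathcal R\to E_k .$$

Proved in Appendices B.3, C.2 and C.3.

Table 1: Limiting length as a fraction of the no-data length, for $\kappa=4$.

| Range of $\gamma$ | $(0,\frac12)$ | $(\frac12,\frac23)$ | $(\frac23,\frac34)$ | $(\frac34,\frac45)$ |
|---|---|---|---|---|
| Valid given the requests | 1 | 1 | 1 | 1 |
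| Honest over all laws | 1 | 0.600 | 0.600 | 0.220 |
| Honest over $\mathcal G_\kappa$ | 0.600 | 0.220 | 0.074 | 0.025 |
| Known law | 0 | 0 | 0 | 0 |

On the $k$th step, the history reveals $x^\top\Sigma^jw$ and $x^\top\Sigma^jx$ for $1\le j\le k$, while higher moments can be hidden. The learner can therefore estimate $\theta$ up to the remainder $\langle w,p(\Sigma)x\rangle$, for any $p$ of degree $k$ with $p(0)=1$. A learner that trusts the model bounds this remainder in advance. A distribution-free learner must measure $\|p(\Sigma)x\|^2$, which takes twice as many moments.

### 3.2 Proportional histories: a harmonic measure

For $\phi>1$, let $\omega(\phi,\kappa)\in(0,1)$ be the probability that Brownian motion in $\mathbb C$, started at $0$, hits $\{|z-1|=\sqrt\phi\}$ before it hits $\mathcal I$.

**Theorem 3 (Exact exponent).** *If $n\to\infty$ and $d/n\to\phi\in(1,\infty)$, then*
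$$W^{\rm model}=n^{-\omega(\phi,\kappa)/2+o(1)},\qquad \mathcal R=n^{-\omega(\phi,\kappa)/2+o(1)}.$$

Proved in Appendices B.4 and C.2.

Polynomial accuracy is thus possible at every aspect ratio, without sparsity or knowledge of the covariance. The root-$n$ rate of the known-law baseline is never possible, even with noiseless responses.

## 4 FROM THE LIMITS TO PROCEDURES

### 4.1 Chain statistics

Given a real polynomial $p$ of degree $k$ with $p(0)=1$, write $1-p(t)=tq(t)$ and $q(t)=\sum_jq_jt^j$. With $\operatorname{Av}$ denoting the average over ordered tuples of distinct indices, define
$$\widehat\theta_p=\sum_{j=0}^{k-1}q_j\operatorname{Av}\big[x^\top X_{i_1}X_{i_1}^\top\cdots X_{i_j}X_{i_j}^\top X_{i_{j+1}}Y_{i_{j+1}}\big].$$
Write $\|p\|_{\mathcal I}=\max_{\mathcal I}|p|$ and $\|p\|_\rho=\max_{|z-1|=\rho}|p(z)|$.

**Proposition 4 (Bias on a segment, noise on a circle).** *Let $k<n$, $\rho>1$ and $\rho^2\ge(d+1+2k)/(n-k)$. For every $\pi\in\mathcal G_\kappa$ and $\|w\|\le1$,*
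$$|\mathbb E\widehat\theta_p-\theta|\le\|p\|_{\mathcal I},\qquad \operatorname{sd}(\widehat\theta_p)\le\frac{9k^{3/2}\rho}{(\rho-1)^2}\cdot\frac{\|p\|_\rho}{\sqrt n}.$$

Proved in Appendix C.1.

### 4.2 A distribution-free certificate

Algorithm 1 subtracts a combination of stored requests from $x$, leaving a residual $R_r$. Its norm cannot be smaller than $\|x_\perp\|$. Its *mean* can be much shorter, and the inner product of two independent residuals estimates the squared norm of that mean.

**Algorithm 1** (Audited cross-residual interval)

*Require:* a degree $r\ge1$, the zeros $z_1,\dots,z_r\in\mathcal I$ of $p_r$, and a slack $\eta>0$.

1. Form disjoint batches $B_1,\dots,B_r,B_1',\dots,B_r'$ of size $N=\lfloor n/(2r)\rfloor$. Put $L=\log d$ and $\Lambda=L\sqrt{d/N}$.
2. Starting from $R_0=x$, compute
$$R_j=R_{j-1}-\frac1{Nz_j}\sum_{i\in B_j}\langle X_i,R_{j-1}\rangle X_i .$$
Compute $R_j'$ in the same way from the primed batches.
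3. Set $S=\langle R_r,R_r'\rangle$ and $\widehat\theta=\sum_j\frac1{Nz_j}\sum_{i\in B_j}\langle X_i,R_{j-1}\rangle Y_i$.
4. Audit the batches by checking that:
   - (a) every record has $\|X_i\|^2\le2d$, $|\langle X_i,x\rangle|\le L$ and $|Y_i|\le L$;
   - (b) $|\langle X_i,X_l\rangle|\le L\sqrt d$ whenever $i\ne l$;
   - (c) the matrix $(\langle X_i,X_l\rangle)_{i\in B_1,\,l\in B_1'}$ has operator norm at most $N\Lambda$;
   - (d) $|\langle X_i,R_{j-1}\rangle|\le L\Lambda^{j-1}$ for all $j$ and $i\in B_j$, and likewise with primes.
5. If a check fails, return $[-1,1]$. Otherwise return the points of $[-1,1]$ within $\sqrt{S_+}+\eta$ of $\widehat\theta$.

**Proposition 5 (Validity under every law).** *Fix $r$ and $\eta$, and let $n=d^{\gamma+o(1)}$ with $1-\frac1{2r}<\gamma<1$. The probability that Algorithm 1 excludes $\theta$ tends to zero uniformly over all worlds. Its cost is at most $2E_r+2\eta+o(1)$.*

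Proved in Appendix C.3.

The audit cannot certify the population covariance, because a rare atom can create a large eigenvalue while looking like an ordinary request. The proof shows that a passed audit makes $S$ accurate for a trimmed population, which suffices for coverage.

## 5 DISCUSSION: LIFETIME COVERAGE AND SCOPE

**Lifetime coverage.** The procedures attaining Theorem 2 miss with probability $o(1)$, apart from one coin that spends the allowance $\alpha$. Update the interval at any fixed finite set of exponents $\gamma$, hold it between updates, and toss the coin once. The stated lengths are then attained with coverage holding simultaneously over time.

**Scope.** Efficiency is measured at Gaussian laws, and relative to the range $[-\|x\|,\|x\|]$ of possible responses. We do not treat the critical exponents $\gamma=1-1/k$. In proportional dimension, our results show that $W^{\rm free}$ tends to zero and is at least $n^{-\omega/2+o(1)}$. Its exact rate remains open.

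## 6 RELATED WORK

**Honest and conditional prediction.** Definition 1 and the distinction between known and unknown request laws come from Anonymous (2026). Barber et al. (2021) study the limits of distribution-free conditional coverage. Lee and Barber (2021) find a square-root threshold for discrete covariates, analogous to our first distribution-free step. Donoho (1994) and Armstrong and Kolesár (2018) derive optimal intervals for a fixed design.

**Regression with unknown covariance.** Cai and Guo (2017) and Bradic et al. (2022) obtain intervals for a coefficient under sparsity of the weights or of the precision matrix. Chen et al. (2024) obtain root-$n$ inference in proportional dimension when the covariance is known.

The closest work concerns a different quantity, the explained variance. Kong and Valiant (2018) estimate it by combining chain statistics with polynomial approximation, and the thresholds $d^{1-1/k}$ occur in their upper bounds. Such statistics also appear in Robins et al. (2008). Verzelen and Gassiat (2018) prove inconsistency for $d\ge n^{1+c}$. Our determinant-weighted prior with matched moments follows the idea of their lower bound. To our knowledge, the matching thresholds and constants, the distribution-free staircase, and the exponent in Theorem 3 are new.

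**Approximation and duality.** The duality between polynomial approximation and moment matching is used by Lepski et al. (1999) and Wu and Yang (2019). Polyanskiy et al. (2017) obtain minimax exponents for population recovery from complex analysis.

## 7 CONCLUSION

For linearly related tasks, the span of memory does not limit what can be certified, even when nothing is assumed about the request law. The limit is the number of moments of that law which the history reveals. Distribution-free honesty halves the polynomial degree those moments can support. In proportional dimension, prediction within the model becomes a problem of analytic continuation, and a harmonic measure gives its rate.

## A NOTATION AND STANDARD TOOLS

Matrix norms are operator norms unless marked. Symbols introduced inside a proof are local to it. "With high probability" means with probability tending to one.

**(F1) Gaussian matrices** (Davidson and Szarek, 2001). For $a\le b$, all singular values of an $a\times b$ standard Gaussian matrix lie within $\sqrt a+s$ of $\sqrt b$, except with probability $2e^{-s^2/2}$.

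**(F2) Gaussian comparison.** Consider two products of $n$ centered Gaussian laws in dimension at most two, with covariance eigenvalues bounded below. If corresponding covariances differ by $o(n^{-1/2})$ uniformly, then the total variation distance tends to zero. This follows from the Gaussian relative entropy formula and Pinsker's inequality.

**(F3) Two-constants theorem** (Ransford, 1995). Let $\mathcal J\subset(0,1]$ be a nondegenerate closed interval and let $\rho>1$. Let $\omega_{\rho,\mathcal J}$ be the harmonic function on $\{|z-1|<\rho\}\setminus\mathcal J$ with boundary values $1$ on the circle and $0$ on $\mathcal J$. With $\omega'=\omega_{\rho,\mathcal J}(0)$, every polynomial satisfies
$$|p(0)|\le\|p\|_{\mathcal J}^{1-\omega'}\|p\|_\rho^{\omega'}.$$
The number $\omega'$ is the corresponding Brownian hitting probability. It is continuous in $\rho$ and in the endpoints of $\mathcal J$.

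**(F4) Indistinguishable mixtures.** Let $P_*$ be the law of the history under a prior on worlds with $\pi\in\mathcal G_\kappa$. Let $P_\theta$ be its law under a prior on worlds with $\pi\in\mathcal P$ and $\langle w,x\rangle=\theta$. A predictor honest over $\mathcal P$ satisfies
$$P_*(\theta\in C)\ge1-\alpha-\operatorname{TV}(P_\theta,P_*).$$
By Tonelli's theorem, its cost is at least $\int P_*(\theta\in C)\,d\theta$ (Pratt, 1961). If $\mathcal P=\mathcal G_\kappa$, then also $\mathcal R^2\ge\theta^2(1-\operatorname{TV}(P_\theta,P_{-\theta}))$, since $(s-\theta)^2+(s+\theta)^2\ge2\theta^2$.

## B PROOFS OF THE LOWER BOUNDS

Adding independent noise cannot increase total variation, so we take $\sigma=0$. Let $x$ be the first coordinate vector, and put $d'=d-1$ and $\delta=n/d'$.

### B.1 Planting a small world in a large one

A *template* consists of a centered Gaussian vector $(u,h)\in\mathbb R\times\mathbb R^m$ with covariance $\Sigma_0$, and a vector $w_0=(\theta,b)$. We require $D=\operatorname{Cov}(h)\succ0$, and rotate $h$ so that $D=\operatorname{diag}(t_1,\dots,t_m)$. Write
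$$u=\beta^\top h+\sqrt v\,g,\qquad y=\theta u+b^\top h,\tag{1}$$
where $v\ge0$ and $g$ is standard Gaussian and independent of $h$. Let $e$ be the first basis vector of $\mathbb R^{1+m}$, and let $\Theta=D^{-1}-I=\operatorname{diag}(\vartheta_j)$.

A matrix $V\in\mathbb R^{d'\times m}$ with $I+V\Theta V^\top\succ0$ defines a world as follows. Draw
$$Z\sim N\big(0,(I+V\Theta V^\top)^{-1}\big),$$
put $h=V^\top Z$, and define $u,y$ by (1). The request is $X=(u,Z)$ and the weight vector is $w=(\theta,Vb)$. Then $\langle w,X\rangle=y$, and $\langle w,x\rangle=\theta$ exactly.

If $\Sigma_0\succ0$, multiplying the densities of $Z$ and of $u$ given $Z$ shows that $X$ has precision matrix
$$I+\widetilde V(\Sigma_0^{-1}-I)\widetilde V^\top,\qquad\widetilde V=\operatorname{diag}(1,V).$$
Hence, whenever $\|V\|^2\le1+\eta$,
$$\|w\|^2\le(1+\eta)\|w_0\|^2,\qquad \operatorname{spec}\Sigma_0\subseteq[1/\kappa',1]\ \Longrightarrow\ \pi\in\mathcal G_{(1+\eta)\kappa'}.\tag{2}$$

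For constants $c_j>0$, give the columns $V_j$ of $V$ the prior density proportional to
$$\det(I+V\Theta V^\top)^{-n/2}\exp\Big(-\frac{d'}2\sum_jc_j\|V_j\|^2\Big).\tag{3}$$
Let $\mathbf Z\in\mathbb R^{n\times d'}$ hold the $n$ draws of $Z$, and let $\mathbf G=\mathbf Z\mathbf Z^\top/d'$. The determinant in (3) cancels the normalizer of the likelihood. The joint density of $(V,\mathbf Z)$ is therefore proportional to
$$\exp\Big(-\frac12\|\mathbf Z\|_F^2-\frac12\sum_jV_j^\top(d'c_jI+\vartheta_j\mathbf Z^\top\mathbf Z)V_j\Big).\tag{4}$$

If the prior is unrestricted and the matrices in (4) are positive definite, the $V_j$ are independent Gaussians given $\mathbf Z$. Moreover, $\mathbf ZV_j$ has covariance $\mathbf G(c_jI+\vartheta_j\mathbf G)^{-1}$.

The rest of the history consists of the $n$ values of $(u,y)$. In an eigenbasis of $\mathbf G$ these form, given $\mathbf Z$, $n$ independent Gaussian pairs. **The pair at eigenvalue $\lambda$ is distributed as in (1), with the variance $t_j$ of $h_j$ replaced by**
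$$s_j(\lambda)=\frac\lambda{c_j+\vartheta_j\lambda}.\tag{5}$$

### B.2 Only finitely many moments are visible

**Lemma 6.** *Fix two templates, and let $U=(e,w_0)$ be the two-column matrix of each. Suppose that the matrices $U^\top\Sigma_0^jU$ agree for $1\le j\le k$. Suppose also that either $U^\top\Sigma_0U\succ0$, or $e^\top\Sigma_0e>0$ and $\Sigma_0w_0=0$ in both templates. Use the priors (3) with $c_j=1$, restricted to $\mathcal V=\{\|V\|^2\le1+\eta\}$ for a sufficiently small fixed $\eta>0$. If $n\to\infty$ and $n^{k+1}/d^k\to0$, the two laws of the history have total variation distance tending to zero.*

*Proof.* Note that $\delta\to0$. We first show, for one template, that the restriction to $\mathcal V$ is negligible and that $\mathbf Z$ is nearly standard Gaussian.

Since $\Theta\succ-I$, the matrices $I+V\Theta V^\top$ are uniformly positive definite on $\mathcal V$ for small $\eta$. When $\mathbf G$ is close to $I$, integrating (4) over all $V$ gives a constant times
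$$\exp\big(-\tfrac12\|\mathbf Z\|_F^2-\tfrac12\operatorname{tr}f(\mathbf G)\big).$$
Here $f$ is a fixed smooth, compactly supported function equal to $\sum_j\log(1+\vartheta_j\lambda)$ near $\lambda=1$.

The squared norm of the gradient of $\operatorname{tr}f(\mathbf G)$ with respect to $\mathbf Z$ is
$$\frac4{d'}\operatorname{tr}\big(f'(\mathbf G)^2\mathbf G\big)=O(\delta).$$
By the Gaussian Poincaré inequality, $\operatorname{tr}f(\mathbf G)$ has variance $O(\delta)$ for standard Gaussian $\mathbf Z$. Let $f_*$ be its mean. Together with (F1), this shows that
$$\mathcal Z=\{\|\mathbf G-I\|\le5\sqrt\delta,\ |\operatorname{tr}f(\mathbf G)-f_*|\le\delta^{1/4}\}$$
has high probability for standard Gaussian $\mathbf Z$.

The same holds uniformly in the worlds $V\in\mathcal V$. There the covariance of $Z$ differs from $I$ by a bounded matrix of rank at most $m$. Thus $\mathbf G$ can be coupled to its standard version so that the difference has nuclear norm $O(\delta)$ with high probability. This changes both $\|\mathbf G-I\|$ and $\operatorname{tr}f(\mathbf G)$ by $O(\delta)$.

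Let $\mathbb P$ be the joint law of $(V,\mathbf Z)$ under the restricted prior. Under a second law $\mathbb Q$, draw a standard Gaussian $\mathbf Z$ conditioned on $\mathcal Z$, and then draw $V$ from the unrestricted Gaussian conditional in (4). Under $\mathbb Q$, the covariance of $V_j$ is $I/d'$ off the row space of $\mathbf Z$ and $O(1/d')$ on it. Hence $V^\top V\to I$ in probability.

So $\mathcal V\times\mathcal Z$ has high probability under both laws. On this set $d\mathbb P/d\mathbb Q$ is proportional to $e^{-\operatorname{tr}f(\mathbf G)/2}$, which is constant up to a factor $1+o(1)$. Therefore $\operatorname{TV}(\mathbb P,\mathbb Q)\to0$.

It remains to compare the Gaussian pairs of the two templates at a common $\mathbf Z$ with $\|\mathbf G-I\|\le5\sqrt\delta$. Put $z=1/\lambda-1=O(\sqrt\delta)$, so that (5) equals $t_j/(1+zt_j)$. Let $J$ be the inclusion of the last $m$ coordinates. Then $D=J^\top\Sigma_0J$ and $JJ^\top=I-ee^\top$. Replacing $D$ by $D(I+zD)^{-1}$ in (1) changes the covariance of $(u,h)$ to
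$$\Sigma_0-z\Sigma_0J(I+zD)^{-1}J^\top\Sigma_0 .$$
The covariance of $(u,y)$ is consequently
$$\sum_{j\ge0}(-z)^j\,U^\top\Sigma_0\big((I-ee^\top)\Sigma_0\big)^jU .$$

The $j$th coefficient is a polynomial in the entries of $U^\top\Sigma_0^iU$ for $1\le i\le j+1$. The two covariances thus differ by $O(\delta^{k/2})=o(n^{-1/2})$, and (F2) applies. If $\Sigma_0w_0=0$, then $y=0$ identically, and we apply (F2) to $u$ alone. ∎

### B.3 Lower bounds in Theorem 2

The assumption on $\gamma$ gives $n^{k+1}/d^k\to0$. Fix $\kappa'\in(1,\kappa)$ and a small $\eta>0$. Let $E_l'$ and $p_l'$ denote $E_l$ and $p_l$ with $\kappa'$ in place of $\kappa$.

For each $l\ge0$ there are distinct nodes $\tau_0,\dots,\tau_l\in[1/\kappa',1]$ and nonzero weights $\mu_i$ with
$$\sum_i|\mu_i|=1,\qquad\sum_i\mu_ip(\tau_i)=E_l'\,p(0)\quad\text{whenever }\deg p\le l.\tag{6}$$
To see this, take the alternation points of $p_l'$, and let $\mu_i/E_l'$ be the value at $0$ of the $i$th Lagrange basis polynomial. Interpolation gives the second identity. The signs of $\mu_i$ alternate, so applying that identity to $p_l'$ gives the first.

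**Within the model.** Use (6) with $l=k$. Let $\Sigma_0$ have eigenvalue $\tau_i$ on two orthonormal vectors $e_i,\bar e_i$. For $s\in[-1,1]$, choose coordinates in which
$$e=\sum_i\sqrt{|\mu_i|}\,e_i,\qquad w_0=(1-\eta)\sum_i\sqrt{|\mu_i|}\Big(s\operatorname{sgn}(\mu_i)e_i+\sqrt{1-s^2}\,\bar e_i\Big).$$
The diagonal of $U^\top\Sigma_0^jU$ does not depend on $s$. By (6), its off-diagonal entry vanishes for $1\le j\le k$, while $\theta=(1-\eta)sE_k'$.

By (2), the planted worlds have $\pi\in\mathcal G_\kappa$ and $\|w\|\le1$. Lemma 6 makes every $s$ indistinguishable from $s=0$. By (F4) and Fatou's lemma,
$$\liminf W^{\rm model}\ge2(1-\alpha)(1-\eta)E_k',\qquad\liminf\mathcal R\ge(1-\eta)E_k'.$$
Let $\eta\downarrow0$ and $\kappa'\uparrow\kappa$.

**Over all laws.** Use (6) with $l=r=\lfloor k/2\rfloor$, and let $\nu_0$ put mass $|\mu_i|$ at $\tau_i$. By Cauchy–Schwarz, $\int p^2d\nu_0\ge E_r'^2p(0)^2$ when $\deg p\le r$. Fix $0<a<E_r'^2$ and define
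$$\mathcal L(f)=\int f\,d\nu_0-af(0).$$
Since $\nu_0$ has $r+1$ positive nodes, both $\mathcal L(pq)$ and $\mathcal L(tpq)$ are positive definite forms on polynomials of degree at most $r$.

Use the first form as an inner product, and let $A$ be the positive definite operator representing the second. Then $At^j=t^{j+1}$ for $j<r$. Hence $\langle1,A^j1\rangle=\mathcal L(t^j)$ for $j\le2r+1$. Add an atom of mass $a$ at zero to the spectral measure of $A$ at the vector $1$. The result is a finitely supported probability measure $\nu_1$ on $[0,\infty)$. Its moments agree with those of $\nu_0$ through order $2r+1\ge k$.

For each of $\nu_0,\nu_1$, form a template whose covariance has the atoms as simple eigenvalues. Let the coordinates of $e$ in that eigenbasis be the square roots of the masses. For $\nu_0$, take $w_0=0$. For $\nu_1$, take $w_0$ in the kernel with $\langle w_0,e\rangle=\theta$, where $|\theta|\le(1-\eta)\sqrt a$. Then $\|w_0\|\le1-\eta$. Also $D\succ0$, because the one-dimensional kernel is not orthogonal to $e$.

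The worlds planted from $\nu_0$ have $\pi\in\mathcal G_\kappa$. A distribution-free predictor must cover in the worlds planted from $\nu_1$. Lemma 6 and (F4) give
$$\liminf W^{\rm free}\ge2(1-\alpha)(1-\eta)\sqrt a.$$
Let $\eta\downarrow0$, then $a\uparrow E_r'^2$, and then $\kappa'\uparrow\kappa$. ∎

### B.4 Lower bound in Theorem 3

Fix $1<\rho<\sqrt\phi$, a nondegenerate closed interval $\mathcal J\subset(1/\kappa,1)$, and a small $\eta>0$. Put
$$\omega'=\omega_{\rho,\mathcal J}(0),\qquad\tau=n^{-1/2-\eta},\qquad\varepsilon=\tau^{\omega'}.$$

**Step 1: a measure that imitates an atom at zero.** We claim that there is a signed measure $\nu$ on $\mathcal J$, with total variation at most one and $O(\log n)$ atoms, such that
$$\Big|\int(t-1)^jd\nu-\varepsilon(-1)^j\Big|\le\tau\rho^j\qquad\text{for all }j\ge0.\tag{7}$$
For $j\ge j_0=\lceil\log(2/\tau)/\log\rho\rceil$ this is automatic. By separation of compact convex sets in $\mathbb R^{j_0}$, the other constraints are feasible provided that every real $p=\sum_{j<j_0}\pi_j(t-1)^j$ satisfies
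$$\varepsilon|p(0)|\le\|p\|_{\mathcal J}+\tau\sum_j|\pi_j|\rho^j .$$
This follows from (F3), since
$$\varepsilon|p(0)|\le\|p\|_{\mathcal J}^{1-\omega'}(\tau\|p\|_\rho)^{\omega'}\le\|p\|_{\mathcal J}+\tau\|p\|_\rho .$$
Carathéodory's theorem reduces the support to at most $j_0+1$ points. Write $t_i$ for the atoms and $\nu_i$ for their weights.

**Step 2: the prior.** Use two hidden coordinates $h_i,\bar h_i$ of variance $t_i$ for each atom. Thus $m=O(\log n)$ and $\Theta\succeq0$. In (3), take
$$c_j=1-\delta+\delta t_j ,$$
with no restriction on $V$. We show that $\|V\|^2\le1+\eta$ with high probability.

The map $V\mapsto Q=V^\top V$ sends Lebesgue measure to a multiple of $(\det Q)^{(d'-m-1)/2}dQ$. Compare $Q$ with the sample covariance of $d'-n$ standard Gaussian vectors in $\mathbb R^m$. Relative to this reference law, $Q$ has density proportional to $e^{n\Psi(Q)/2}$, where
$$\Psi(Q)=-\log\det(Q^{-1}+\Theta)-\operatorname{tr}(DQ).$$

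The function $\Psi$ is maximal at $I$. Indeed, the block matrices
$$A=\big(DQ^{1/2},\ D\Theta^{1/2}\big),\qquad B=\big(Q^{-1/2},\ \Theta^{1/2}\big)^\top$$
satisfy $AB=I$. Hence $(B^\top B)^{-1}\preceq AA^\top$, that is,
$$(Q^{-1}+\Theta)^{-1}\preceq DQD+D\Theta D .$$
Combining this with $\log\det M\le\log\det D+\operatorname{tr}(D^{-1}M)-m$ gives
$$\Psi(Q)\le\log\det D-\operatorname{tr}D=\Psi(I).$$

Under the reference law, (F1) gives $\|Q-I\|\le n^{-1/4}$ with high probability. On that event $\Psi(Q)\ge\Psi(I)-O(mn^{-1/4})$. The density of the prior law of $Q$ relative to the reference is therefore at most $e^{o(n)}$. By (F1), the event $\|Q\|>1+\eta$ has reference probability $e^{-\Omega(n)}$, which proves the claim.

**Step 3: the conditional variances.** The covariance of $Z$ lies between $I$ and a projection of rank at least $d'-m$. By (F1), with high probability every eigenvalue of $\mathbf G$ has the form
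$$\lambda=1+\delta+2\sqrt\delta\,s,\qquad|s|\le1+o(1).$$
Substitution in (5) gives $s_j(\lambda)=t_jF_\lambda(t_j)$, where
$$F_\lambda(t)=\frac\lambda{1-2s\sqrt\delta\,(t-1)+\delta(t-1)^2},\qquad F_\lambda(0)=1.$$
For $|s|\le1$, the poles of $F_\lambda$ lie on $|t-1|=\delta^{-1/2}$. Fix $\rho_1\in(\rho,\sqrt\phi)$. For large $n$, the functions $F_\lambda$ are holomorphic and uniformly bounded on $|t-1|\le\rho_1$. They are also bounded below by a positive constant on $\mathcal J$. Their Taylor coefficients at $1$ are $O(\rho_1^{-j})$, so (7) yields
$$\int F_\lambda\,d\nu=\varepsilon+O(\tau).\tag{8}$$

**Step 4: the templates.** Choose $a_i>0$ with $a_i\ge|\nu_i|$ and $\sum_ia_i=1$. Fix $v\in\mathcal J$ and a small constant $\beta_0>0$. For $|\theta|\le\beta_0^2\varepsilon/2$, put
$$\ell_i=\frac{\theta v\nu_i}{\varepsilon a_i},\qquad b_i=-\frac{\ell_i}{\beta_0},\qquad\bar b_i=\sqrt{\beta_0^2-b_i^2-\theta\ell_i}.$$
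The square root is real because $|\ell_i|\le\beta_0^2/2$. Define
$$u=\sqrt v\,g+\beta_0\sum_i\sqrt{a_i/t_i}\;h_i,\qquad y=\theta\sqrt v\,g+\sum_i\sqrt{a_i/t_i}\,(b_ih_i+\bar b_i\bar h_i).$$
This has the form (1), with $\|w_0\|=O(\beta_0)$. The matrix $\Sigma_0$ is within $O(\beta_0)$ of a diagonal matrix with entries in $\mathcal J$. For small $\beta_0$ and $\eta$, (2) shows that $\pi\in\mathcal G_\kappa$ and $\|w\|\le1$ whenever $\|V\|^2\le1+\eta$.

Put $\overline F=\sum_ia_iF_\lambda(t_i)$. By (5), the pair at eigenvalue $\lambda$ has covariance
$$\begin{pmatrix}v+\beta_0^2\overline F&\Delta\\ \Delta&\beta_0^2\overline F+\theta\Delta\end{pmatrix},\qquad\Delta=\theta v\Big(1-\frac1\varepsilon\int F_\lambda\,d\nu\Big).$$
By (8), $\Delta=O(\tau)=o(n^{-1/2})$. The law of $\mathbf Z$ does not depend on $\theta$. Hence (F2) gives $\operatorname{TV}(P_\theta,P_0)\to0$ uniformly in $\theta$. By Step 2, this remains true after conditioning the prior on $\|V\|^2\le1+\eta$.

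By (F4), both $W^{\rm model}$ and $\mathcal R$ are at least a constant times $\varepsilon=n^{-(1/2+\eta)\omega'}$. Let $\eta\downarrow0$ and $\rho\uparrow\sqrt\phi$, and let $\mathcal J$ increase to the interior of $\mathcal I$. ∎

## C PROOFS OF THE UPPER BOUNDS

### C.1 The variance of a chain statistic

**Lemma 7.** *Let $g_1,\dots,g_n$ be independent standard Gaussian vectors in $\mathbb R^m$, and let $A_i=g_ig_i^\top-I$. Let $b,c$ be complex vectors and $M$ a complex matrix, all of norm at most one. Then*
$$\mathbb E\big|\operatorname{Av}[b^\top A_{i_1}MA_{i_2}\cdots MA_{i_\ell}c]\big|^2\le\frac{2\ell\,(m+2\ell)^{\ell-1}}{n(n-1)\cdots(n-\ell+1)}.$$

*Proof.* Expand the square. Two chains are uncorrelated unless they use the same set of sample indices. Also
$$\mathbb E[(A_i)_{st}(A_i)_{s't'}]=\mathbf 1\{s=s',t=t'\}+\mathbf 1\{s=t',t=s'\}.$$
The second moment, multiplied by the stated denominator, is therefore a sum over gluings. A gluing attaches each random factor of the first chain to a distinct random factor of the second, in one of two orientations.

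Each gluing produces two open strands and some closed loops. An open strand contributes at most $1$ in modulus. A loop is the trace of a product of contractions, and contributes at most $m$.

Glue the factors of the first chain from left to right. There are at most $2\ell$ choices at each step. The strand through the right index of the current factor leads to an unglued factor or to $c$, so it cannot close. A loop therefore closes only if the left index is glued to the other end of its own strand. At most one choice does this. No choice does it at the first step, where that strand ends at $b$. The sum is thus at most $2\ell(m+2\ell)^{\ell-1}$. ∎

*Proof of Proposition 4.* Independence gives $\mathbb E\widehat\theta_p=x^\top q(\Sigma)\Sigma w=\theta-x^\top p(\Sigma)w$, which bounds the bias.

Write $X_i=Bg_i$ and $Y_i=c^\top g_i$, where $g_i\sim N(0,I_{d+1})$, $B=(\Sigma^{1/2},0)$ and $c=(\Sigma^{1/2}w,\sigma)$. Then
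$$X_iX_i^\top=\Sigma+BA_iB^\top,\qquad X_iY_i=Bc+BA_ic.$$
Put $F=(zI-\Sigma)^{-1}$ and $M=B^\top FB$. For any matrices $\Delta_1,\dots,\Delta_\ell$, expansion at infinity gives
$$\sum_{j_0+\dots+j_\ell=j-\ell}\Sigma^{j_0}\Delta_1\Sigma^{j_1}\cdots\Delta_\ell\Sigma^{j_\ell}=\frac1{2\pi\mathrm i}\oint_{|z-1|=\rho}z^jF\Delta_1F\cdots\Delta_\ell F\,dz .$$
Grouping the terms of $\widehat\theta_p$ by their number of centered factors, we obtain
$$\widehat\theta_p-\mathbb E\widehat\theta_p=\sum_{\ell=1}^k\frac1{2\pi\mathrm i}\oint_{|z-1|=\rho}q(z)\operatorname{Av}\big[x^\top FBA_{i_1}M\cdots MA_{i_\ell}(I+M)c\big]\,dz .$$

For $t\in[0,1]$ and $z$ on the circle, $|z-t|\ge\rho-1+t\ge\rho t$. Using also $\|p\|_\rho\ge p(0)=1$, we get
$$\|M\|\le\frac1\rho,\qquad\|FB\|\le\frac1{\rho-1},\qquad\|(I+M)c\|\le3,\qquad|q(z)|\le\frac{2\|p\|_\rho}{\rho-1}.$$
By Lemma 7 and the assumption on $\rho$, the $\ell$th average has $L^2$ norm at most $3(\rho-1)^{-1}\sqrt{2\ell/n}$. Minkowski's inequality completes the proof. ∎

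### C.2 Upper bounds within the model

**Theorem 2.** Take $p=p_k$ and $\rho=2\sqrt{d/n}$. Then $\|p\|_\rho=O(\rho^k)$. Proposition 4 gives bias at most $E_k$ and variance $O(d^{k-1}/n^k)=o(1)$. Hence $\limsup\mathcal R\le E_k$.

For fixed $\eta\in(0,\alpha)$, the interval $\widehat\theta_p\pm(E_k+\eta)$ misses with probability $o(1)$, uniformly. Replace it by the empty set with probability $\alpha-\eta$. The result is honest for large $d$, and its cost is $2(1-\alpha+\eta)(E_k+\eta)$. Let $\eta\downarrow0$. ∎

**Theorem 3.** Fix $\sqrt\phi<\rho<\rho_1<\rho_2$, put $H=\omega_{\rho_2,\mathcal I}$, and fix $0<\eta<H(0)$. The domain of $H$ is doubly connected. Choose $c>0$ so that the period of the harmonic conjugate of $cH$ is a multiple of $2\pi$. There is then a holomorphic function $\Phi$ on this domain with $|\Phi|=e^{cH}$.

Choose an integer $m$ with $e^{cm}\asymp\sqrt n$, and define
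$$f(z)=\frac1{2\pi\mathrm i}\oint_{|s-1|=\rho_1}\frac{\Phi(s)^m}{s-z}\,ds,\qquad|z-1|<\rho_1 .$$
Then $\|f\|_\rho=O(\sqrt n)$. Deform the contour to a fixed curve around $\mathcal I$ that leaves $0$ outside and on which $H\le\eta$. This gives
$$\|f\|_{\mathcal I}=O(n^{\eta/2}),\qquad f(0)=\Phi(0)^m+O(n^{\eta/2}),\qquad|\Phi(0)^m|\asymp n^{H(0)/2}.$$

The Taylor coefficients of $f$ at $1$ are $O(\sqrt n\,\rho_1^{-j})$. Truncating at a suitable degree $k=O(\log n)$ changes $f$ by at most $1$ on $|z-1|\le\rho$. Divide the truncation by its value at zero, and take real parts of the coefficients. The resulting polynomial has $p(0)=1$ and
$$\|p\|_{\mathcal I}=O\big(n^{(\eta-H(0))/2}\big),\qquad\|p\|_\rho=O\big(n^{(1-H(0))/2}\big).$$

By Proposition 4, $\widehat\theta_p$ has root mean squared error $O(n^{(\eta-H(0))/2})$. Markov's inequality gives an honest interval with length of the same order. Let $\eta\downarrow0$ and $\rho_2\downarrow\sqrt\phi$. ∎

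### C.3 Validity under every request law

*Proof of Proposition 5.* Fix any world $(\pi,w)$. All estimates below are uniform in this choice. We write $\lesssim$ for inequality up to a constant times a fixed power of $L$. The assumption on $\gamma$ gives
$$\Lambda^{4r-2}/N\le d^{-\Omega(1)}.\tag{9}$$

Call a pair $(s,s')$ of tasks *bad* if $|\langle s,s'\rangle|>L\sqrt d$. Define
$$K(s,s')=\langle s,s'\rangle\,\mathbf 1\{(s,s')\text{ is not bad}\},$$
so that $|K|\le\Lambda\sqrt N$. We also write $K$ for the integral operator on $L^2(\pi)$. Let $\mathcal A$ be the set of $s$ with
$$\|s\|^2\le2d,\qquad|\langle s,x\rangle|\le L,\qquad|\langle s,w\rangle|\le2L,\qquad\pi\{s':(s,s')\text{ is bad}\}\le L/N .$$
Let $q$ be the probability that two independent requests lie in $\mathcal A$ and form a bad pair.

**Step 1: what the audit rules out.** First, the probability that the audit passes while some batch point lies outside $\mathcal A$ is $o(1)$. The first three conditions follow from check (a), since $\max_i|\xi_i|\le L$ with high probability. A point violating the fourth has a bad partner in any other given batch with probability at least $1-e^{-L}$.

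Second, suppose $q>L^2/N^2$. Count the bad pairs in $\mathcal A^2$ between $B_1$ and $B_1'$. This count has mean $N^2q$ and variance at most $(1+2L)N^2q$. By Chebyshev's inequality, check (b) fails with high probability.

Third, suppose $\|K\|>L\Lambda$. Take a unit eigenfunction $f$ with eigenvalue $\lambda$, where $|\lambda|=\|K\|$. Then $|f|\le\Lambda\sqrt N/|\lambda|\le\sqrt N/L$, so the batch averages of $f^2$ tend to $1$ in probability. The statistic
$$N^{-2}\sum_{i\in B_1,\ l\in B_1'}f(X_i)K(X_i,X_l)f(X_l)$$
has mean $\lambda$ and variance at most $2\lambda^2/L^2+\Lambda^2/N=o(\lambda^2)$. Hence the matrix $(K(X_i,X_l))$ has norm at least $N|\lambda|/2$ with high probability. In that case check (b) or (c) fails.

A failed audit always covers. We may therefore assume
$$q\le L^2/N^2,\qquad\|K\|\le L\Lambda .\tag{10}$$

**Step 2: a trimmed recursion.** Put $\widehat f_0(s)=f_0(s)=\langle s,x\rangle\mathbf 1_{\mathcal A}(s)$. For $j=1,\dots,r$, define in turn
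$$b_j=L\Lambda^{j-1}+L\sup_s\operatorname{sd}\big(\widehat f_{j-1}(s)\big),\qquad\mathcal A_j=\{s\in\mathcal A:|f_{j-1}(s)|\le b_j\},\qquad\psi_j=\mathbf 1_{\mathcal A_j}/z_j,$$
$$\widehat\mu_j(g)=\frac1N\sum_{i\in B_j}\psi_j(X_i)\widehat f_{j-1}(X_i)g(X_i),$$
$$\widehat f_j(s)=f_0(s)-\sum_{l\le j}\widehat\mu_l\big(K(s,\cdot)\big),\qquad f_j=\mathbb E\widehat f_j .$$
The sets $\mathcal A_j$ are deterministic. We claim that, for every fixed $g\in L^2(\pi)$,
$$b_j\lesssim\Lambda^{j-1},\qquad\operatorname{Var}\widehat\mu_j(g)\lesssim\frac{\Lambda^{2j-2}}N\|g\|_2^2 .\tag{11}$$

Assume this for all smaller indices. Taking $g=K(s,\cdot)$ gives $\operatorname{Var}\widehat f_{j-1}(s)\lesssim\Lambda^{2j-2}$, which proves the bound on $b_j$. It follows that $\mathbb E\widehat f_{j-1}(s)^2\lesssim\Lambda^{2j-2}$ on $\mathcal A_j$. So the expected variance of $\widehat\mu_j(g)$, given the earlier batches, satisfies the bound in (11).

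The conditional mean of $\widehat\mu_j(g)$ is a constant minus $\sum_{l<j}\widehat\mu_l(K(\psi_jg))$. By induction and (10), its variance is $\lesssim\Lambda^{2j-4}\cdot\Lambda^2\|g\|_2^2/N$. This proves (11).

**Step 3: a passed audit makes trimming inactive.** Work on the event that the audit passes and every batch point lies in $\mathcal A$. Suppose that the points of $B_l$ lie in $\mathcal A_l$ for all $l<j$. By check (b) and induction,
$$\widehat f_{j-1}(X_i)=\langle X_i,R_{j-1}\rangle\qquad(i\in B_j).$$
If $B_j$ contains a point with $|f_{j-1}|>b_j$, consider the first such point. It is independent of $\widehat f_{j-1}$. By Chebyshev's inequality, the unconditional probability that it exists and has $|\widehat f_{j-1}|\le L\Lambda^{j-1}$ is at most $L^{-2}$. Check (d) therefore forces all points of $B_j$ into $\mathcal A_j$, outside an event of probability $o(1)$.

The same argument applies to the primed batches. Put $\widehat\mu=\sum_j\widehat\mu_j$, let $\widehat\mu'$ be its independent primed copy, and put $y(s)=\langle w,s\rangle\mathbf 1_{\mathcal A}(s)$. Outside an event of probability $o(1)$, a passed audit implies
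$$S=\widetilde S:=1-\widehat\mu(f_0)-\widehat\mu'(f_0)+(\widehat\mu\otimes\widehat\mu')(K),\qquad\widehat\theta=\widehat\mu(y)+\zeta .$$
Here $\zeta$ is the contribution of the response noise. Given the requests it is centered, and check (d) bounds its variance by $\lesssim\Lambda^{2r-2}/N$.

**Step 4: coverage.** The mean $\mu$ of $\widehat\mu$ has density $\chi=\sum_j\psi_jf_{j-1}$ with respect to $\pi$, and $|\chi|\lesssim\Lambda^{r-1}\mathbf 1_{\mathcal A}$. With $\mathsf e=\widehat\mu-\mu$ and $\mathsf e'=\widehat\mu'-\mu$,
$$\widetilde S-\mathbb E\widetilde S=-\mathsf e(f_r)-\mathsf e'(f_r)+(\mathsf e\otimes\mathsf e')(K).$$
Since $f_r=f_0-K\chi$, (10) gives $\|f_r\|_2\lesssim\Lambda^r$. Apply (11) once to each of the first two terms and twice to the third. This gives
$$\operatorname{Var}\widetilde S\lesssim\Lambda^{4r-2}/N,\qquad\operatorname{Var}\widehat\mu(y)\lesssim\Lambda^{2r-2}/N .$$

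Now define the deterministic residual $\overline R=x-\int s\,\chi(s)\,d\pi(s)$. Its squared norm differs from $\mathbb E\widetilde S$ only through bad pairs. By (10),
$$\big|\|\overline R\|^2-\mathbb E\widetilde S\big|\le2d\,q\,\|\chi\|_\infty^2\lesssim\Lambda^{2r}/N .$$
By linearity of the responses,
$$|\theta-\mu(y)|=|\langle w,\overline R\rangle|\le\|\overline R\| .$$
All the error terms vanish by (9). Outside an event of probability $o(1)$, a passed audit thus gives $|\theta-\widehat\theta|\le\sqrt{S_+}+\eta$.

**Step 5: length at Gaussian laws.** Let $\pi=N(0,\Sigma)\in\mathcal G_\kappa$. Then $\mathbb ER_r=p_r(\Sigma)x$, which has norm at most $E_r$. For a fixed vector $R$,
$$\operatorname{Cov}(\langle X,R\rangle X)=(R^\top\Sigma R)\Sigma+\Sigma RR^\top\Sigma\preceq2\|R\|^2I .$$
So $v_j=\|\operatorname{Cov}(R_j)\|$ satisfies $v_0=0$ and $v_j\le Cv_{j-1}+C(1+dv_{j-1})/N$, with $C$ depending on $\kappa$ and $r$. Hence $v_j=O(d^{j-1}/N^j)$ and $\mathbb E\|R_j\|^2=O((d/N)^j)$. It follows that
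$$\mathbb ES\le E_r^2,\qquad\operatorname{Var}S\le2v_r+dv_r^2=O(d^{2r-1}/N^{2r})=o(1).$$

It remains to show that the audit passes with high probability. Checks (a) and (b) follow from Gaussian tails and a union bound. So does check (d), because $\|R_j\|\le\Lambda^j$ with high probability by Markov's inequality.

For check (c), condition on $B_1'$, whose data matrix has norm $O(\sqrt d)$ by (F1). The matrix in that check is then distributed as an $N\times N$ standard Gaussian matrix times a matrix of norm $O(\sqrt d)$. Its norm is $O(\sqrt{Nd})=o(N\Lambda)$ with high probability.

The output always has length at most $2$, so the cost is at most $2E_r+2\eta+o(1)$. ∎

**The upper bound on $W^{\rm free}$ in Theorem 2.** Put $r=\lfloor k/2\rfloor$. If $r=0$, use the interval $[-1,1]$. Otherwise $\gamma>1-1/k\ge1-1/(2r)$, and Proposition 5 applies to Algorithm 1. In either case, replace the output by the empty set with probability $\alpha-\eta$. The resulting predictor is honest over all laws for large $d$. Its cost is at most $2(1-\alpha+\eta)(E_r+\eta)+o(1)$. Letting $\eta\downarrow0$ completes the proof. ∎
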